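# Learning a Policy Faster Than Its Pseudo-Reward: A Minimax Dichotomy for Separable Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods for general utilities learn a policy-dependent pseudo-reward, and their guarantees inherit its error. We ask for which utilities this is unavoidable. We consider separable utilities with an analytic, positively curved integrand, on MDPs with state space $[0,1]^D$ and a well-spread initial distribution. The transition density is $\alpha$-Hölder in the current state and $\beta$-Hölder in the next state. Exactly two minimax rates occur. For Shannon entropy, and hence KL imitation, an $\epsilon$-optimal policy requires $\Theta(\epsilon^{-1-D/(2\alpha)}+\epsilon^{-1/2-D/(8\alpha)-D/(8\beta)})$ transitions. For every other integrand, including quadratic matching and smoothed entropy, it requires $\Theta(\epsilon^{-1-D/(2\alpha)}+\epsilon^{-1-D/(2\beta)})$. The last term is the cost of learning the pseudo-reward to squared error $\epsilon$. Entropy is therefore the only integrand whose policy can be learned faster than its pseudo-reward, and this happens exactly when $\beta<\alpha$. The upper bounds compete with all stationary policies and have neither an approximation floor nor logarithmic factors. The lower bounds allow adaptive queries to a generative model.

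## 1 Introduction

Reinforcement learning with general utilities (RLGU) maximizes a functional of the discounted state-action occupancy (Hazan et al., 2019; Zhang et al., 2020). Its standard examples are *separable*. If $p_\pi$ is the occupancy density of a policy $\pi$ with respect to a reference measure $\nu$, they take the form

$$F(\pi)=-\int f(p_\pi)\,d\nu-\int c\,p_\pi\,d\nu, \tag{1}$$

with $f$ convex. Policy improvement is driven by the pseudo-reward $r_\pi=-f'(p_\pi)-c$, which is unknown.

Naskar and Aggarwal (2026) learn $r_\pi$ on infinite spaces with a dual critic. Their analysis treats entropy, smoothed entropy, KL imitation and quadratic matching alike. It gives $\widetilde{\mathcal O}(\epsilon^{-2})$ samples above a floor that includes the $L_2$ approximation error of the critic. Making that error vanish is a nonparametric problem as hard as estimating the occupancy. This suggests a question:

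> *For which utilities can a good policy be learned from fewer samples than a good pseudo-reward?*

We show that their four examples split in two. Entropy and KL imitation allow it, while smoothed entropy and quadratic matching do not. For example, take $D=8$, $\alpha=8$ and $\beta=1$. The integrand $u\log u$ then has sample complexity $\Theta(\epsilon^{-13/8})$. The smoothed integrand $u\log(u+\tau)$ has sample complexity $\Theta(\epsilon^{-5})$ for every fixed $\tau>0$.

Two ideas lead to this result.

**Technical novelty: locating the occupancy in the policy update.** The state density affects the best action distribution at $s$ through an average over future states and through its value at $s$. The pointwise dependence cancels precisely when $uf''(u)$ is constant. For every other $f$, we construct MDPs whose optimal policy encodes the state density.

**Technical novelty: a critic that is accurate on average.** For entropy, we use a debiased critic that can have many more parameters than samples. Its pointwise variance may be large, but its integrals against smooth functions are accurate. A multilevel regression then pairs fine critics with coarse fits, and coarse critics with fine fits.

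**Contributions:**

- We determine the minimax optimality gap, up to constants, for each admissible integrand (Theorem 1).
- We give an actor-critic method whose last iterate attains it from restarted trajectories (Lemmas 1–3).
- We prove matching lower bounds by planting an explicit optimal policy (Lemma 4).

**Table 1.** Guarantees for global optimality. The rows make different assumptions, and the first and third also handle exploration.

| Reference | Setting | Continuous states | Sample complexity |
|---|---|---|---|
| Tiapkin et al. (2023) | Tabular, entropy | No | $\widetilde{\mathcal O}(\epsilon^{-2})$ |
| Barakat et al. (2025) | Parametric occupancy | No | $\widetilde{\mathcal O}(\epsilon^{-4})$ |
| Lin et al. (2026) | Linear MDP | No | $\widetilde{\mathcal O}(\epsilon^{-2})$ above a projection error |
| Naskar and Aggarwal (2026) | Fixed neural critic | Yes | $\widetilde{\mathcal O}(\epsilon^{-2})$ above a floor |
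| **This work** | Hölder MDP, entropic $f$ | Yes | $\Theta\big(\epsilon^{-1-\frac D{2\alpha}}+\epsilon^{-\frac12-\frac D{8\alpha}-\frac D{8\beta}}\big)$ |
| **This work** | Hölder MDP, other $f$ | Yes | $\Theta\big(\epsilon^{-1-\frac D{2\alpha}}+\epsilon^{-1-\frac D{2\beta}}\big)$ |

### 1.1 Related Works

**General-utility reinforcement learning:** The earlier results in Table 1 use a table or a fixed finite-dimensional representation. We know of no previous minimax rate for the utilities (1) under nonparametric dynamics.

**Regularized and nonparametric RL:** Curvature is known to give $\epsilon^{-1}$ rates when the regularizer acts on the action distribution (Tiapkin et al., 2023; Zhao et al., 2025). Such regularizers are known functions of the policy, so no pseudo-reward has to be learned. Nonparametric lower bounds are available for inverse RL (Belomestny et al., 2025) and for standard rewards (Hu and Simchi-Levi, 2026). Our actor adapts conservative policy iteration (Kakade and Langford, 2002).

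**Functional estimation:** Integral functionals can be estimated faster than the underlying density (Bickel and Ritov, 1988; Birgé and Massart, 1995). We borrow the cubic expansion around a pilot and the random-sign priors from this literature. Truncating the cubic term by frequency is an idea of Kerkyacharian and Picard (1996). Our pairing of resolutions follows multilevel parametric integration (Heinrich, 2001).

The closest statistical result is that of Kennedy et al. (2024). For an $\alpha$-smooth treatment effect with $\beta$-smooth nuisances, their low-smoothness rate is $T^{-1/(1+D/(2\alpha)+D/(4\beta))}$. The square root of our low-smoothness rate has $D/(4\alpha)$ in place of $D/(2\alpha)$. The reason is that a smooth transition kernel maps the small, high-frequency part of a reward to a function of small Hölder norm, which a coarser fit can capture.

## 2 Problem Setup

Let $\mathcal S=[0,1]^D$, let $\mathcal A$ have $A\ge2$ elements, and let $\nu$ be Lebesgue measure times counting measure. The discount $\gamma\in(0,1)$ is known. The initial density $\rho$ and the transition density $P(y\mid s,a)$ are unknown. A policy is a measurable map $\pi$ from $\mathcal S$ to the simplex $\Delta$ over $\mathcal A$. Its occupancy densities are the unique solution of

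$$p_\pi(s,a)=d_\pi(s)\pi(a\mid s),\qquad d_\pi(y)=(1-\gamma)\rho(y)+\gamma\int P(y\mid\cdot)\,p_\pi\,d\nu. \tag{2}$$

Its optimality gap is $\mathcal G(\pi)=\sup_{\pi'}F(\pi')-F(\pi)$.

**Assumption 1 (Utility).** The functions $f$ and $c$ are known, and $c$ is bounded and measurable. The integrand $f$ is real analytic on $(0,\infty)$, with $f''>0$ and $f(0)=f(0+)\in(-\infty,\infty]$. In addition, one of the following holds:

- (i) $f\in C^2[0,\infty)$ and $f''(0)>0$;
- (ii) $f'(0+)=-\infty$ and $uf'(u)$ is bounded near zero.

**Definition 1 (Entropic Integrand).** We call $f$ *entropic* if $uf''(u)$ is constant. Equivalently, $f(u)=\theta u\log u$ plus an affine function, for some $\theta>0$.

KL imitation of a density $p_E$ bounded away from zero and infinity is entropic, with $c=-\log p_E$. Quadratic matching is not entropic. Neither is smoothed entropy, for which $uf''(u)=1-\tau^2/(u+\tau)^2$.

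### 2.1 Continuation Values

Let $M_\pi(\cdot\mid s,a)$ be the density of $s_N$ when we start at $(s,a)$ and then follow $\pi$, where $\mathbb P(N=t)=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. Put $\bar r_\pi(y)=\sum_a\pi(a\mid y)r_\pi(y,a)$. The action-value function of the reward $r_\pi$ is

$$Q_\pi=r_\pi+W_\pi,\qquad W_\pi(s,a)=\frac{\gamma}{1-\gamma}\int M_\pi(y\mid s,a)\,\bar r_\pi(y)\,dy. \tag{3}$$

### 2.2 Local Best Response

For $W\in\mathbb R^A$ and $z>0$, define

$$\Phi_s(\mu;W,z)=\sum_a\Big\{\mu_a\big(W_a-c(s,a)\big)-\frac{f(z\mu_a)}z\Big\},\qquad \mathrm{BR}_s(W,z)=\arg\max_{\mu\in\Delta}\Phi_s(\mu;W,z).$$

Here $z$ stands for the state density at $s$. If $f$ is entropic, then $\sum_af(z\mu_a)/z$ equals $\theta\sum_a\mu_a\log\mu_a$ plus a function of $z$. In that case $\mathrm{BR}_s$ is a softmax that **does not depend on $z$**.

## 3 Algorithm

The method takes as inputs the regularity parameters $\alpha,\beta,L$ of Section 4. Write

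$$\bar\alpha=\frac\alpha D,\quad\bar\beta=\frac\beta D,\quad q=\lceil\beta\rceil-1,\quad\underline d=\frac{1-\gamma}L,\quad B=\frac\gamma{1-\gamma}\Big(\|c\|_\infty+\frac A{\underline d}\sup_{0<u\le L}u|f'(u)|\Big).$$

A *resolution* is a power of $2^D$, and $\lceil x\rceil_*$ is the least resolution that is at least $x$. The *$k$-cells* are the $k$ equal cubes that partition $\mathcal S$. A draw from $d_\pi$ or $M_\pi$ takes one rollout of geometric length.

> **Algorithm 1: Conservative Best-Response Actor-Critic**
>
> Start from the uniform policy $\pi_0$, with $\eta,\kappa$ as in Lemma 1. For $t=0,\dots,K-1$:
>
> 1. Set the batch size $n_t=\lceil(1-\kappa/2)^{-t}\rceil_*$.
> 2. Compute $\widehat d$ and $\widehat W$ from fresh rollouts of $\pi_t$, as described below.
> 3. Set $\pi_{t+1}(s)=(1-\eta)\pi_t(s)+\eta\,\mathrm{BR}_s\big(\widehat W(s,\cdot),\widehat d(s)\big)$.
>
> Return $\pi_K$.

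For the rest of this section, fix a round and write $n=n_t$, $\pi=\pi_t$ and $d=d_\pi$.

### 3.1 Critic Estimator

**Pilot.** From $n$ draws of $d$, form the projection density estimator with polynomials of degree at most $q$ on the $\lceil n^{1/(2\bar\beta+1)}\rceil_*$-cells. Clip it to $[\underline d,L]$ and call the result $\widehat d$.

Let $\mathcal V_0$ be the space of piecewise polynomials of degree at most $q$ on the $n$-cells. Among its elements with values in $[1/(2L),2/\underline d]$, let $\omega$ be the closest to $1/\widehat d$ in $L_8$. We approximate the logarithm by the state-dependent cubic

$$g(z)=-\log\omega+(\omega z-1)-\tfrac12(\omega z-1)^2+\tfrac13(\omega z-1)^3.$$

**Debiased critic.** Fix a resolution $k\in[n,n^2]$. Levels $0,1,2$ have resolutions $n$, $\lceil\sqrt{nk}\rceil_*$ and $k$. Let $\mathcal V_1,\mathcal V_2$ be the piecewise polynomials of degree at most $6q$ at levels $1,2$. Let $\Pi_j$ be the $L_2$ projection onto $\mathcal V_j$, with kernel $K_j$. Set

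$$x_0=\Pi_0d,\qquad x_1=(\Pi_1-\Pi_0)d,\qquad x_2=(\Pi_2-\Pi_1)d,\qquad g_i=g^{(i)}(x_0)/i!.$$

The target of the critic is

$$\ell_k=g_0+g_1(x_1+x_2)+g_2x_1^2+\Pi_0h,\qquad h=g_2(2x_1x_2+x_2^2)+g_3x_1^3. \tag{4}$$

Draw three further independent samples from $d$, each of Poisson$(n)$ size. Each gives unbiased estimates $n^{-1}\sum_ZK_j(\cdot,Z)$ of the functions $\Pi_jd$, and hence estimates $\widehat x_j$. Expand (4) into monomials in $x_0,x_1,x_2$, all of which have degree at most three. In each monomial, estimate the $i$-th factor from the $i$-th sample. The resulting function $\widehat\ell_k$ satisfies $\mathbb E[\widehat\ell_k\mid\omega]=\ell_k$.

### 3.2 Continuation-Value Estimator

For each action $a$, draw $n$ fresh pairs with $X_i\sim\rho$ and $Y_i\sim M_\pi(\cdot\mid X_i,a)$. Given a function $v$, let $\mathsf R_mv$ be the least-squares fit to the points $(X_i,v(Y_i))$ by a polynomial of degree less than $\alpha$ on each $m$-cell.

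We set the fit to zero on *bad* cells. Let $b$ be a Lebesgue-orthonormal basis of these polynomials on a cell, extended by zero. The cell is bad if it contains more than $2Ln/m$ design points, or if $n^{-1}\sum_ib(X_i)b(X_i)^\top$ has an eigenvalue below $1/(2L)$.

**Plug-in estimator.** If $f$ is not entropic, or if $\beta\ge\alpha$, obtain $\widehat r$ by replacing $d$ with $\widehat d$ in $\bar r_\pi$. Set $\widehat W(\cdot,a)=\frac\gamma{1-\gamma}\mathsf R_m\widehat r$, with $m=\lceil n^{1/(2\bar\alpha+1)}\rceil_*$.

**Multilevel estimator.** If $f$ is entropic and $\beta<\alpha$, put

$$\varepsilon_n=\max\big\{n^{-\bar\alpha/(2\bar\alpha+1)},\ n^{-4/(4+1/\bar\alpha+1/\bar\beta)}\big\},\qquad\varsigma=\tfrac12(1+\alpha/\beta).$$

Let $m_0<\dots<m_J$ be all the resolutions from $\lceil\varepsilon_n^{-1/(2\bar\alpha)}\rceil_*$ to $\lceil\varepsilon_n^{-1/\bar\alpha}\rceil_*$, and let

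$$k_j=\Big\lceil\max\big\{n,\ \varepsilon_n^{-1/(2\bar\beta)}(m_j/m_0)^{-\varsigma}\big\}\Big\rceil_*.$$

In this case $\bar r_\pi$ equals $-\theta\log d$ plus a known bounded function. Obtain $\widehat r_j$ by replacing $\log d$ with $\widehat\ell_{k_j}$, using the same samples for all $j$. Set

$$\widehat W(\cdot,a)=\frac\gamma{1-\gamma}\Big[\mathsf R_{m_0}\widehat r_0+\sum_{j=1}^J(\mathsf R_{m_j}-\mathsf R_{m_{j-1}})\widehat r_j\Big]. \tag{5}$$

In both cases, $\widehat W$ is finally clipped to $[-B,B]$.

## 4 Assumptions and Main Result

Fix $\alpha,\beta>0$ and $L\ge2$. The norm $\|\cdot\|_{C^\beta}$ is the largest of the sup norms of the derivatives of order at most $q$ and the $(\beta-q)$-Hölder constants of those of order $q$. The norm $\|\cdot\|_{C^\alpha}$ is defined likewise.

**Assumption 2 (Initial Coverage).** $\rho\ge1/L$ and $\|\rho\|_{C^\beta}\le L$.

**Assumption 3 (Smooth Transitions).** For all $s,a,y$, we have $\|P(y\mid\cdot,a)\|_{C^\alpha}\le L$ and $\|P(\cdot\mid s,a)\|_{C^\beta}\le L$.

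**Discussion of assumptions.** Coverage removes the exploration problem. It plays the role of the lower density bound that Naskar and Aggarwal (2026) impose for entropy. We make no Fisher, compatibility or Gram-matrix assumption. Policies need not be smooth, and $P$ may vanish.

Let $\mathfrak R_T(f,c)=\inf\sup\mathbb E\,\mathcal G(\widehat\pi)$. The supremum is over MDPs satisfying Assumptions 2 and 3. The infimum is over learners that use at most $T$ restarts and transitions in total. All constants, including those in $\lesssim$ and $\asymp$, may depend on $D,A,\gamma,\alpha,\beta,L,f$ and $\|c\|_\infty$.

**Theorem 1 (Minimax Dichotomy).** *Under Assumption 1, define*

$$\mathfrak r_f(T)=T^{-\frac{2\alpha}{2\alpha+D}}+\begin{cases}T^{-\frac8{4+D/\alpha+D/\beta}}&\text{if $f$ is entropic},\\[3pt]T^{-\frac{2\beta}{2\beta+D}}&\text{otherwise}.\end{cases}$$

*The following hold for all sufficiently large $T$.*

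1. *For every $c$, we have $\mathfrak R_T(f,c)\lesssim\mathfrak r_f(T)$. Algorithm 1 attains this bound in $\mathcal O(\log T)$ rounds.*
2. *We have $\mathfrak R_T(f,0)\gtrsim\mathfrak r_f(T)$, even if the learner knows $\rho$ and may sample $P(\cdot\mid s,a)$ at adaptively chosen pairs.*

**Remark 1 (Policy Versus Pseudo-Reward).** For every $f$, the minimax squared $L_2$ risk of estimating the pseudo-reward of the uniform policy is $\asymp T^{-2\beta/(2\beta+D)}$. Indeed, this reward is a bi-Lipschitz function of $d_\pi$, which $\widehat d$ estimates at that rate. Conversely, on MDPs with $P(\cdot\mid s,a)=\rho$, the task is ordinary Hölder density estimation, for which that rate is minimax (Yang and Barron, 1999). By Theorem 1, $\mathfrak R_T(f,0)$ is of smaller order if and only if $f$ is entropic and $\beta<\alpha$.

**Remark 2 (Sample Complexity and Scope).** Inverting $\mathfrak r_f$ gives the entries of Table 1. For non-entropic $f$, the complexity $\mathcal O(\epsilon^{-2})$ is attainable without a floor exactly when $\min(\alpha,\beta)\ge D/2$. For entropic $f$, the condition is $\alpha\ge D/2$ and $D/\alpha+D/\beta\le12$. Sharpness refers to $c=0$, which covers pure exploration and matching a uniform target, and hence to the worst case over costs. A particular nonzero cost may be easier. We do not address utilities of the state marginal alone, unknown smoothness, or the dependence on $\gamma$.

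## 5 Proof Outline

The first three steps give the upper bound, and the fourth gives the lower bound. We write $\|X\|_{\rm rms}=(\mathbb EX^2)^{1/2}$.

**Step 1. Actor Analysis:** The update contracts the gap, and estimation errors enter quadratically (Appendix A).

**Lemma 1 (Optimality Gap).** *There are constants $\eta,\kappa\in(0,1/2]$ such that, pathwise,*

$$\mathcal G(\pi_{t+1})\le(1-\kappa)\mathcal G(\pi_t)+C\|\widehat W-W_{\pi_t}\|_2^2+C\|\widehat d-d_{\pi_t}\|_2^2.$$

*If $f$ is entropic, the last term can be omitted.*

**Step 2. Critic Analysis:** Against smooth test functions, the bias of the critic is the square of the usual approximation error (Appendix B).

**Lemma 2 (Debiased-Critic Bounds).** *Let $n\le k\le n^2$ and $\zeta_k=\sqrt k/n+n^{-4\bar\beta/(2\bar\beta+1)}$. Then $\mathbb E\|\widehat\ell_k\|_2^2\lesssim k/n$. Moreover, for every fixed bounded $\phi$,*

$$\Big\|\int\phi\,(\widehat\ell_k-\log d)\Big\|_{\rm rms}\lesssim\min\Big\{\|\phi\|_\infty\big(k^{-\bar\beta}+\zeta_k\big),\ \|\phi\|_{C^\beta}\big(k^{-2\bar\beta}+\zeta_k\big)\Big\}.$$

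**Step 3. Pairing the Resolutions:** The base level of (5) integrates the critic against a smooth function. Each correction integrates it against a small function. These are the two cases covered by Lemma 2 (Appendix C).

**Lemma 3 (Continuation-Value Bounds).** *In each round, conditionally on the past, $\mathbb E\|\widehat W-W_\pi\|_2^2\lesssim\mathfrak r_f(n)$.*

**Step 4. Planting an Optimal Policy:** We choose the optimal occupancy first, and then solve for transitions that make it optimal (Appendix D).

**Lemma 4 (Lower Bounds).** *Let $c=0$ and $\rho\equiv1$. For large $T$, any learner making $T$ adaptive transition queries has worst-case expected gap at least a constant times each of the following:*

- *(a) $T^{-2\alpha/(2\alpha+D)}$;*
- *(b) $T^{-2\beta/(2\beta+D)}$, provided $f$ is not entropic;*
- *(c) $T^{-8/(4+D/\alpha+D/\beta)}$.*

Appendix E combines the four lemmas.

## References

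- A. Barakat, S. Chakraborty, P. Yu, P. Tokekar, A. S. Bedi. On the global optimality of policy gradient methods in general utility reinforcement learning. *NeurIPS*, 2025.
- D. Belomestny, A. Naumov, A. Rubtsov, S. Samsonov. Statistical analysis of inverse entropy-regularized reinforcement learning. arXiv:2512.06956, 2025.
- P. Bickel, Y. Ritov. Estimating integrated squared density derivatives. *Sankhyā A*, 1988.
- L. Birgé, P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 1995.
- E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.
- S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
- H. Hu, D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
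- E. Kennedy, S. Balakrishnan, J. Robins, L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*, 2024.
- G. Kerkyacharian, D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 1996.
- M. Q. Lin, A. Magd, S. Vaswani. Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678, 2026.
- A. Naskar, V. Aggarwal. Sample-efficient reinforcement learning with general utilities via neural dual critics. arXiv, October 2026.
- D. Tiapkin et al. Fast rates for maximum entropy exploration. *ICML*, 2023.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
- J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, M. Wang. Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*, 2020.
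- Q. Zhao, K. Ji, H. Zhao, T. Zhang, Q. Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. arXiv:2502.06051, 2025.

## Appendix A. Optimality Gap: Proof of Lemma 1

**Occupancy bounds.** By (2), every policy satisfies $d_\pi\ge\underline d$ and $\|d_\pi\|_{C^\beta}\le L$. Since $\pi f'(p_\pi)=p_\pi f'(p_\pi)/d_\pi$, equation (3) gives $|W_\pi|\le B$.

Let $\pi,\pi'$ have densities $(p,d)$ and $(p',d')$, and put $\delta=\pi'-\pi$. Then

$$|\delta(s)|\lesssim|p'(s,\cdot)-p(s,\cdot)|,\qquad\|p'-p\|_2\lesssim\|\delta\|_2. \tag{6}$$

The first bound follows from $d'\delta=(p'-p)-(d'-d)\pi$ and $d'-d=\sum_a(p'-p)$. For the second, (2) gives $\|d'-d\|_1\le\gamma\|p'-p\|_1$. The same identity then gives $\|p'-p\|_1\le L\|\delta\|_1/(1-\gamma)$. Finally, $\|d'-d\|_\infty\le L\|p'-p\|_1$ by (2), and the bound follows.

**Bregman bounds.** Write

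$$B_f(v,u)=f(v)-f(u)-f'(u)(v-u)=(v-u)^2\int_0^1(1-t)f''(u+t(v-u))\,dt.$$

Fix $u_0>0$, or $u_0=0$ in case (i). For $u\in[u_0,L]$ and $v\in[0,L]$,

$$B_f(v,u)\gtrsim(v-u)^2,\qquad\text{and}\qquad B_f(v,u)\lesssim(v-u)^2\ \text{ if }v\ge u/2. \tag{7}$$

The lower bound uses only the range $t\le1/2$ of the integral.

**An invariant set.** Let $|W|\le B$ entrywise and $z\in[\underline d,L]$. In case (ii), the point $\mu=\mathrm{BR}_s(W,z)$ is interior, so $f'(z\mu_a)-W_a+c(s,a)$ does not depend on $a$. Some coordinate of $\mu$ is at least $1/A$. Every coordinate therefore satisfies

$$f'(z\mu_a)\ge f'(\underline d/A)-2B-2\|c\|_\infty.$$

Hence $\mu_a\ge\mu_{\min}$ for a constant $\mu_{\min}\in(0,1/A]$. In case (i), set $\mu_{\min}=0$.

All best responses and all iterates thus lie in $\Delta_0=\{\mu\in\Delta:\mu\ge\mu_{\min}\}$. On $\Delta_0$, the function $\Phi_s$ is uniformly strongly concave, and its gradient is Lipschitz in $(W,z)$.

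**Performance difference.** Write $PV(s,a)=\int P(y\mid s,a)V(y)\,dy$. For every bounded $V$ and every policy $\pi'$, equation (2) gives

$$\int(V-\gamma PV)\,p'\,d\nu=(1-\gamma)\int\rho V. \tag{8}$$

Let $\pi=\pi_t$, $Q=Q_\pi$ and $V=\langle Q,\pi\rangle$, so that $r_\pi=Q-\gamma PV$. Expanding (1) around $p$ and applying (8) to both policies yields

$$F(\pi')-F(\pi)=\int d'\langle Q,\delta\rangle\,ds-\int B_f(p',p)\,d\nu. \tag{9}$$

**Local gaps control the global gap.** Let $\Phi=\Phi_s(\cdot\,;W_\pi(s,\cdot),d(s))$ and $G(s)=\max_\Delta\Phi-\Phi(\pi(s))\ge0$. Note that $\nabla\Phi(\pi(s))=Q(s,\cdot)$. By (6), (7) and (9), there is $\kappa_1>0$ with

$$F(\pi')-F(\pi)\le\int d'\big(\langle Q,\delta\rangle-\kappa_1|\delta|^2\big)\,ds.$$

For $0<\lambda\le1/2$ we have $\pi+\lambda\delta\ge\pi/2$. Evaluating $\Phi$ at this point and using (7) gives

$$G\ge\lambda\langle Q,\delta\rangle-C_1\lambda^2|\delta|^2.$$

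Take $\lambda=\min(1/2,\kappa_1/C_1)$. The last two displays give $F(\pi')-F(\pi)\le(L/\lambda)\int G$ for every $\pi'$. Thus

$$\mathcal G(\pi)\lesssim\int G. \tag{10}$$

**Ascent.** Let $\widehat\Phi=\Phi_s(\cdot\,;\widehat W(s,\cdot),\widehat d(s))$. Let $\mu^*$ and $\widehat\mu$ maximize $\Phi$ and $\widehat\Phi$, and put $e(s)=|\widehat W(s,\cdot)-W_\pi(s,\cdot)|+|\widehat d(s)-d(s)|$. The difference $\Phi-\widehat\Phi$ is $Ce$-Lipschitz on $\Delta_0$. Strong concavity of $\widehat\Phi$ therefore gives

$$\Phi(\mu^*)-\Phi(\widehat\mu)\le Ce|\mu^*-\widehat\mu|-\kappa_2|\mu^*-\widehat\mu|^2\lesssim e^2.$$

Now let $\delta=\widehat\mu-\pi$. Strong concavity of $\Phi$ gives

$$\langle Q,\delta\rangle\ge\Phi(\widehat\mu)-\Phi(\pi)+\kappa_2|\delta|^2\ge G+\kappa_2|\delta|^2-Ce^2.$$

Apply (9) to $\pi_{t+1}=\pi+\eta\delta$, using the upper bounds in (6) and (7):

$$F(\pi_{t+1})-F(\pi)\ge\eta\underline d\int G+(\eta\underline d\kappa_2-C_2\eta^2)\|\delta\|_2^2-C\eta\|e\|_2^2.$$

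Choose $\eta=\min(1/2,\underline d\kappa_2/C_2)$ and apply (10). This proves the recursion. For entropic $f$ the update does not depend on $\widehat d$, so the argument applies with $\widehat d=d$. ∎

## Appendix B. Critic Analysis: Proof of Lemma 2

We split $\widehat\ell_k-\log d$ into the pilot remainder $g(d)-\log d$, the bias $\ell_k-g(d)$, and the noise $\widehat\ell_k-\ell_k$.

We use two standard facts about piecewise polynomials of bounded degree at resolution $m$. The projection kernel is $\mathcal O(m)$ and vanishes unless its arguments share a cell. Also, the cellwise degree-$q$ Taylor approximation of $\phi$ has uniform error $\mathcal O(\|\phi\|_{C^\beta}m^{-\bar\beta})$.

**Pilot remainder.** At resolution $m\le n$, the projection density estimator has pointwise bias $\mathcal O(m^{-\bar\beta})$. By Rosenthal's inequality, its eighth central moment is $\mathcal O((m/n)^4)$. Therefore

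$$\mathbb E\|\widehat d-d\|_8^8\lesssim n^{-8\bar\beta/(2\bar\beta+1)}. \tag{11}$$

We have $\|1/d\|_{C^\beta}\lesssim1$. For large $n$, the Taylor approximation of $1/d$ on the $n$-cells is thus a feasible choice of $\omega$. It follows that $\|\omega d-1\|_8\lesssim\|\widehat d-d\|_8+n^{-\bar\beta}$. For bounded $n$ this inequality is trivial.

Since $\omega d$ lies in a fixed compact subset of $(0,\infty)$, we have $|g(d)-\log d|\lesssim|\omega d-1|^4$. Hence

$$\mathbb E\|g(d)-\log d\|_1^2\lesssim n^{-8\bar\beta/(2\bar\beta+1)}. \tag{12}$$

From now on we condition on $\omega$. All bounds are uniform in it.

**Bias.** Let $e_0\ge e_1\ge e_2$ be the three level resolutions raised to the power $-\bar\beta$, and let $x_3=d-\Pi_2d$. Then $\|x_j\|_\infty\lesssim e_{j-1}$ for $j=1,2,3$. The spaces are nested, so $x_2\perp\mathcal V_1$ and $x_3\perp\mathcal V_2$. The choice of the middle level gives $e_1^2\le e_0e_2$, and $k\le n^2$ gives $e_0^2\le e_2$. Consequently

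$$e_0e_1^2\le e_2^2,\qquad e_0^4\le e_2^2. \tag{13}$$

Expanding the cubic $g$ around $x_0$ gives the exact identity

$$g(d)-\ell_k=\big[g(d)-g(\Pi_2d)\big]+(h-\Pi_0h)+g_3\big(3x_1^2x_2+3x_1x_2^2+x_2^3\big). \tag{14}$$

In particular, $\|g(d)-\ell_k\|_\infty\lesssim e_2+e_0^2\lesssim k^{-\bar\beta}$. This is the bias bound for bounded $\phi$.

Now suppose $\|\phi\|_{C^\beta}\le1$. Let $\phi_j,d_j$ be the degree-$q$ Taylor approximations of $\phi,d$ at level $j$. On each $n$-cell, $g_2$ and $g_3$ are bounded polynomials of degree at most $4q$ and $3q$. We integrate the three terms of (14) against $\phi$.

*First term.* We have $\phi\,[g(d)-g(\Pi_2d)]=\phi_2g'(d_2)x_3+\mathcal O(e_2^2)$. The factor $\phi_2g'(d_2)$ has degree at most $6q$ on each level-2 cell, so it is orthogonal to $x_3$. The contribution is $\mathcal O(e_2^2)$.

*Second term.* Its integral equals $\int\phi^\perp h$, where $\phi^\perp=\phi-\Pi_0\phi=\mathcal O(e_0)$. The parts $g_2x_2^2$ and $g_3x_1^3$ of $h$ contribute $\mathcal O(e_0e_1^2+e_0^4)$. For the cross term, write

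$$\phi^\perp g_2x_1=(\phi_1-\Pi_0\phi)\,g_2\,(d_1-x_0)+\mathcal O(e_0e_1).$$

The leading part lies in $\mathcal V_1$ and is orthogonal to $x_2$. The remainder contributes $\mathcal O(e_0e_1^2)$.

*Third term.* The monomials $x_1x_2^2$ and $x_2^3$ are $\mathcal O(e_0e_1^2)$. Also,

$$\phi g_3x_1^2=\phi_1g_3(d_1-x_0)^2+\mathcal O(e_0e_1),$$

and the leading part again lies in $\mathcal V_1$. The contribution is $\mathcal O(e_0e_1^2)$.

By (13), the total is $\mathcal O(e_2^2)=\mathcal O(k^{-2\bar\beta})$.

**Noise.** Put $\Lambda=\sqrt{k/n}$, so that level $i$ has resolution $\asymp n\Lambda^i$. Let $\mathbf 1_i$ indicate that $y$ and $y'$ share a level-$i$ cell. Within one Poisson sample and for $i\le j$, the estimates of $\Pi_id(y)$ and $\Pi_jd(y')$ have covariance

$$\frac1n\int K_i(y,t)K_j(y',t)\,d(t)\,dt=\mathcal O(\Lambda^i\mathbf 1_i).$$

Their means are bounded, so

$$\big|\mathbb E\,\widehat x_j(y)\widehat x_j(y')\big|\lesssim1+\sum_{1\le i\le j}\Lambda^i\mathbf 1_i. \tag{15}$$

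The factors of a monomial come from independent samples, so these bounds multiply.

Apart from powers of $x_0$, a monomial outside $\Pi_0$ in (4) is $1$, $x_1$, $x_2$ or $x_1^2$. Its estimate therefore has pointwise second moment $\mathcal O(\Lambda^2)$.

In $h$, the corresponding factors are $x_1x_2$, $x_2^2$ and $x_1^3$. By (15), the estimate $Z$ of any such monomial satisfies

$$|\mathbb EZ(y)Z(y')|\lesssim1+\Lambda^3\mathbf 1_1+\Lambda^4\mathbf 1_2.$$

Up to a constant, the pointwise second moment of $\Pi_0Z$ is at most the average of this bound over pairs $(y,y')$ in one $n$-cell. The average of $\mathbf 1_i$ is $\asymp\Lambda^{-i}$, so this moment is also $\mathcal O(\Lambda^2)$. We conclude that $\sup_y\mathbb E\,\widehat\ell_k(y)^2\lesssim k/n$, which proves the first claim.

By the Poisson property, the restrictions of $\widehat\ell_k$ to distinct $n$-cells are independent. There are $n$ cells of volume $1/n$, so

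$$\operatorname{Var}\int\phi\,\widehat\ell_k\lesssim n\cdot\frac{\|\phi\|_\infty^2}{n^2}\cdot\frac kn=\|\phi\|_\infty^2\frac k{n^2}.$$

Combining this with (12) and the two bias bounds proves the lemma. ∎

## Appendix C. Continuation Values: Proof of Lemma 3

**Smoothness of $M_\pi$.** The density $M_\pi(\cdot\mid s,a)$ is a mixture of transition densities, so its $C^\beta$ norm is at most $L$. Moreover,

$$M_\pi(y\mid s,a)=(1-\gamma)P(y\mid s,a)+\gamma\int P(z\mid s,a)\sum_{a'}\pi(a'\mid z)M_\pi(y\mid z,a')\,dz.$$

This gives $\|M_\pi(y\mid\cdot,a)\|_{C^\alpha}\le L+L^2$. Fix an action $a$ and a state $x$, and abbreviate $M(y\mid s)=M_\pi(y\mid s,a)$.

**Regression weights.** For $m\le n$, write $\mathsf R_mv(x)=\sum_iw_i^mv(Y_i)$. The weights depend only on $x$ and the design. Since $|b|\lesssim\sqrt m$, the definition of a bad cell ensures that

$$\sum_i|w_i^m|\lesssim1,\qquad\sum_i(w_i^m)^2\lesssim m/n. \tag{16}$$

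The population Gram matrix of a cell has eigenvalues at least $1/L$, and each empirical entry has variance $\mathcal O(m/n)$. The cell count has mean and variance at most $Ln/m$. By Chebyshev's inequality, the cell containing $x$ is bad with probability $\mathcal O(m/n)$.

On a good cell, the weights reproduce polynomials of degree less than $\alpha$. Hence there is a random variable $\Gamma_m$, depending only on the design, such that for all $u\in C^\alpha$,

$$\Big|\sum_iw_i^mu(X_i)-u(x)\Big|\le\Gamma_m\|u\|_{C^\alpha},\qquad\|\Gamma_m\|_{\rm rms}\lesssim m^{-\bar\alpha}+\sqrt{m/n}. \tag{17}$$

**Multilevel estimator.** Write $\varepsilon=\varepsilon_n\le1$. Its definition gives

$$\varepsilon^{-1/\bar\alpha}\le n\varepsilon^2,\qquad\varepsilon^{-1/(2\bar\alpha)-1/(2\bar\beta)}\le n^2\varepsilon^2,\qquad n^{-4\bar\beta/(2\bar\beta+1)}\le\varepsilon. \tag{18}$$

Thus $m_j\le n$, $n\le k_j\le n^2$ and $\zeta_{k_j}\lesssim\varepsilon$. Since $1<\varsigma<\alpha/\beta$, summing geometric series gives

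$$\sum_j\sqrt{\frac{m_j}n}\lesssim\varepsilon,\qquad\sum_j\frac{\sqrt{m_jk_j}}n\lesssim\sum_j\Big[\sqrt{\frac{m_j}n}+\varepsilon\Big(\frac{m_j}{m_0}\Big)^{\frac{1-\varsigma}2}\Big]\lesssim\varepsilon, \tag{19}$$

$$\sum_jm_j^{-\bar\alpha}k_j^{-\bar\beta}\le\varepsilon\sum_j\Big(\frac{m_j}{m_0}\Big)^{\varsigma\bar\beta-\bar\alpha}\lesssim\varepsilon. \tag{20}$$

Let $\Delta_{0i}=w_i^{m_0}$ and $\Delta_{ji}=w_i^{m_j}-w_i^{m_{j-1}}$ for $j\ge1$. Put $\psi_j(y)=\sum_i\Delta_{ji}M(y\mid X_i)$ and $u(s)=\int M(y\mid s)\bar r_\pi(y)\,dy$. The bracket in (5), evaluated at $x$, equals $u(x)+E_1+E_2+E_3$, where

$$E_1=\sum_j\Big[\sum_i\Delta_{ji}\widehat r_j(Y_i)-\int\psi_j\widehat r_j\Big],\qquad E_2=\sum_j\int\psi_j(\widehat r_j-\bar r_\pi),$$

$$E_3=\sum_iw_i^{m_J}u(X_i)-u(x).$$

We sum over levels with Minkowski's inequality, so the levels need not be independent.

*Term $E_1$.* Given the design and the critics, its $j$-th summand is centered, with variance at most $L\|\widehat r_j\|_2^2\sum_i\Delta_{ji}^2$. By Lemma 2 and (16), its mean square is $\mathcal O(m_jk_j/n^2)$. Then (19) gives $\|E_1\|_{\rm rms}\lesssim\varepsilon$.

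*Term $E_2$.* By (16), $\|\psi_0\|_{C^\beta}\lesssim1$. For $j\ge1$, applying (17) to $M(y\mid\cdot)$ gives $\|\psi_j\|_\infty\lesssim\Gamma_{m_j}+\Gamma_{m_{j-1}}$. The design is independent of the critics, so Lemma 2 applies conditionally on it. With (19) and (20), we obtain

$$\|E_2\|_{\rm rms}\lesssim k_0^{-2\bar\beta}+\varepsilon+\sum_{j\ge1}\Big(m_j^{-\bar\alpha}+\sqrt{m_j/n}\Big)\big(k_j^{-\bar\beta}+\varepsilon\big)\lesssim\varepsilon.$$

*Term $E_3$.* Since $\|u\|_{C^\alpha}\lesssim1$, (17) and (18) give $\|E_3\|_{\rm rms}\lesssim\varepsilon$.

**Plug-in estimator.** Since $\pi$ takes values in $\Delta_0$, the function $\widehat r$ is bounded and $|\widehat r-\bar r_\pi|\lesssim|\widehat d-d|$. Use the same decomposition with a single level, and bound $E_2$ by (11) and (16). The root-mean-square error is at most a constant times

$$\sqrt{m/n}+n^{-\bar\beta/(2\bar\beta+1)}+m^{-\bar\alpha}.$$

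Its square is $\mathcal O(\mathfrak r_f(n))$ whenever $f$ is not entropic or $\beta\ge\alpha$.

Clipping cannot increase either error, because $|W_\pi|\le B$. Integrating over $x$ and summing over $a$ proves the lemma. ∎

## Appendix D. Lower Bounds: Proof of Lemma 4

**The planted MDP.** Let $\chi=(1,-1,0,\dots,0)\in\mathbb R^A$. For $(z,w)$ near $(1,0)$, the implicit function theorem gives smooth solutions $\mu(z,w)>0$ and $v(z,w)$ of

$$f'(z\mu_a)=w\chi_a-v,\qquad\sum_a\mu_a=1. \tag{21}$$

At $w=0$, the vector $\mu$ is uniform, $v=-f'(z/A)$, and $\partial_w\mu=\chi/(zf''(z/A))\ne0$.

Now take a density $z(s)$ near one, a function $w(s)$ near zero, and a function $\psi$ with $\int\psi=0$. Define

$$\pi^*=\mu(z,w),\qquad V=v(z,w),\qquad I=\int\psi V,\qquad H=\int zw\langle\pi^*,\chi\rangle.$$

Provided $I\neq0$, set $\rho\equiv1$ and

$$P(y\mid s,a)=1+\frac{z(y)-1}\gamma+\frac{w(s)\chi_a-H}{\gamma I}\,\psi(y). \tag{22}$$

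This integrates to one in $y$, and $|H|\le\|w\|_\infty$. Hence $P\ge1/2$ and Assumption 3 holds whenever the quantities

$$\|z-1\|_{C^\beta},\qquad\|w\|_\infty,\qquad\frac{\|w\|_\infty\|\psi\|_{C^\beta}}{|I|},\qquad\frac{\|w\|_{C^\alpha}\|\psi\|_\infty}{|I|} \tag{23}$$

are below a sufficiently small constant.

By the choice of $H$, the density $p^*=z\pi^*$ solves (2). It is therefore the occupancy of $\pi^*$. By the choice of $I$, the function $\gamma PV-w\chi$ is constant. Equation (21) then shows that $-f'(p^*)$ equals $V-\gamma PV$ plus a constant. By (8), this function has the same integral under every occupancy. Expanding (1) around $p^*$ and using (6) and (7) gives

$$F(\pi^*)-F(\pi)=\int B_f(p_\pi,p^*)\,d\nu\gtrsim\|\pi-\pi^*\|_2^2\qquad\text{for every }\pi. \tag{24}$$

**Reduction to testing.** Fix two disjoint closed cubes $U,U'\subset\mathcal S$. Fix also a nonzero smooth bump that is supported inside the unit cube and odd about its center. Divide $U$ into $m$ equal cubes and put a dilated copy $\varphi_i$ of the bump, with the same height, in each. For $\sigma\in\{\pm1\}^m$, let $b_\sigma=\sum_i\sigma_i\varphi_i$. Then

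$$\int b_\sigma=0,\qquad\|b_\sigma\|_2\asymp\|b_\sigma\|_\infty\asymp1,\qquad\|b_\sigma\|_{C^\alpha}\lesssim m^{\bar\alpha},\qquad\|b_\sigma\|_{C^\beta}\lesssim m^{\bar\beta}.$$

For $m\ge8$, the Varshamov–Gilbert bound provides at least $2^{m/8}$ sign vectors at pairwise Hamming distance at least $m/8$ (Tsybakov, 2009, Lemma 2.9). Distinct vectors in this set satisfy $\|b_\sigma-b_{\sigma'}\|_2\gtrsim1$.

Let $\mathbb P_\sigma$ be the law of the learner's transcript, including its random seed, under hypothesis $\sigma$. Suppose that, for some law $\mathbb P_0$ and some $\Xi>0$,

$$\max_\sigma\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\le m/100,\qquad\|\pi^*_\sigma-\pi^*_{\sigma'}\|_2\gtrsim\Xi\,\|b_\sigma-b_{\sigma'}\|_2. \tag{25}$$

For large $m$, Fano's inequality shows that every decoder errs with average probability at least $1/2$. Apply this to the decoder that selects the $\pi_\sigma^*$ nearest to $\widehat\pi$. By (24), the worst-case expected gap is $\gtrsim\Xi^2$.

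If $\mathbb P_\sigma$ and $\mathbb P_0$ come from kernels $P_\sigma$ and $P_0\ge1/2$, the chain rule and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\le2T\|P_\sigma-P_0\|_\infty^2, \tag{26}$$

however the queries are chosen.

**Proof of (a).** Fix a smooth $\psi$ with $\int\psi=0$ and $\psi=1$ on $U$. Let $z=1+\lambda\psi$ for a small constant $\lambda>0$. When $w=0$, strict monotonicity of $f'$ gives

$$I=I_0:=-\int\psi\,\big[f'((1+\lambda\psi)/A)-f'(1/A)\big]<0.$$

Take $w=\delta b_\sigma$, with $m=\lceil T^{1/(2\bar\alpha+1)}\rceil_*$ and $\delta=\kappa_0m^{-\bar\alpha}$. Then $I=I_0+\mathcal O(\delta)$, and the quantities (23) are small when $\kappa_0$ is small.

Let $P_0$ be the kernel with $\delta=0$. We have $\|P_\sigma-P_0\|_\infty\lesssim\delta$, so (26) gives a divergence $\lesssim T\delta^2\le\kappa_0^2m$. Since $\partial_w\mu\ne0$, condition (25) holds with $\Xi=\delta$ for small $\kappa_0$. This proves (a).

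**Proof of (b).** The function $j(u)=uf''(u)$ is analytic and nonconstant. We can therefore choose the constant $\lambda$ above so that $j'((1+\lambda)/A)\ne0$. Next fix a constant $w_0>0$ that is sufficiently small given $\lambda$. We claim that

$$\partial_z\mu(1+\lambda,w_0)\ne0. \tag{27}$$

Put $u_a=z\mu_a$. Differentiating (21) in $z$ gives

$$f''(u_a)(\mu_a+z\,\partial_z\mu_a)=-\partial_zv.$$

If $\partial_z\mu=0$, this forces $j(u_1)=j(u_2)$. However, $f'(u_1)-f'(u_2)=2w_0$, so $u_1\ne u_2$. Both points are near $(1+\lambda)/A$, where $j$ is injective. This contradiction proves (27).

Take $w\equiv w_0$ and $z=1+\lambda\psi+\delta b_\sigma$, with $m=\lceil T^{1/(2\bar\beta+1)}\rceil_*$ and $\delta=\kappa_0m^{-\bar\beta}$. Then $I=I_0+\mathcal O(w_0+\delta)$, so the quantities (23) are small.

Relative to the case $\delta=0$, each of $z,I,H$ changes by $\mathcal O(\delta)$, and hence so does $P$. By (26), the divergence is again $\lesssim\kappa_0^2m$. On $U$ we have $\pi_\sigma^*=\mu(1+\lambda+\delta b_\sigma,w_0)$. By (27), condition (25) holds with $\Xi=\delta$. This proves (b).

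**Proof of (c).** For $\xi\in\{\pm1\}^k$, construct $b'_\xi=\sum_i\xi_i\varphi_i'$ on $U'$ in the same way. Take

$$\psi=b'_\xi,\qquad z=1+\delta b'_\xi,\qquad w=\delta^2b_\sigma.$$

On $U'$ we have $w=0$, so

$$I=-\int b'_\xi\,f'\big((1+\delta b'_\xi)/A\big),\qquad|I|\asymp\delta.$$

Because the bumps are odd, $I$ does not depend on $\xi$. The optimal policy equals $\mu(1,\delta^2b_\sigma)$ on $U$ and is uniform elsewhere. Thus neither it nor $H$ depends on $\xi$, and the separation in (25) holds with $\Xi=\delta^2$. The kernel (22) takes the form

$$P(y\mid s,a)=1+t_\sigma(s,a)\,b'_\xi(y),\qquad\|t_\sigma\|_\infty\lesssim\delta.$$

Let $m,k$ be the largest resolutions with $\delta m^{\bar\alpha}\le\kappa_0$ and $\delta k^{\bar\beta}\le\kappa_0$. For a small fixed $\kappa_0$, the quantities (23) are small.

Draw $\xi$ uniformly, and let $\mathbb P_\sigma$ be the resulting mixture law of the transcript. Let $\mathbb P_0$ be the law under the uniform kernel. Fix $\sigma$. Let $\mathcal H_l$ be the history before the $l$-th answer, and put $\bar\xi_{l,i}=\mathbb E[\xi_i\mid\mathcal H_l]$. Writing $\mathsf I$ for mutual information, we have

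$$\sum_i\mathbb E\,\bar\xi_{l,i}^2\le2\sum_i\mathsf I(\xi_i;\mathcal H_l)\le2\,\mathsf I(\xi;\mathcal H_l)\lesssim T\delta^2.$$

The three steps use Pinsker's inequality, independence of the signs, and (26).

Given $\mathcal H_l$, the $l$-th answer has density $1+t_\sigma(s_l,a_l)\sum_i\bar\xi_{l,i}\varphi_i'$. Its chi-square divergence from the uniform density is $\lesssim\delta^2k^{-1}\sum_i\bar\xi_{l,i}^2$. The chain rule now gives

$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\lesssim\frac{T^2\delta^4}k\lesssim m\,T^2\delta^{4+1/\bar\alpha+1/\bar\beta}.$$

Take $\delta$ to be a small constant times $T^{-2/(4+1/\bar\alpha+1/\bar\beta)}$. Then (25) holds. The expected gap, averaged over $\sigma$ and $\xi$, is $\gtrsim\delta^4$. This proves (c). ∎

## Appendix E. Proof of Theorem 1

Part 2 follows from Lemma 4. A learner that knows $\rho$ and can query any pair can simulate trajectories, so the bound also covers learners that use restarts.

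For part 1, write $\mathfrak r_f(n)\asymp n^{-\varrho}$, where $0<\varrho<1$. Lemmas 1 and 3, together with (11) in the non-entropic case, give

$$\mathbb E\,\mathcal G(\pi_{t+1})\le(1-\kappa)\,\mathbb E\,\mathcal G(\pi_t)+C(1-\kappa/2)^{\varrho t}.$$

The initial gap is bounded, and $1-\kappa<(1-\kappa/2)^\varrho$. Unrolling the recursion gives

$$\mathbb E\,\mathcal G(\pi_K)\lesssim(1-\kappa/2)^{\varrho K}\asymp n_K^{-\varrho}.$$

Round $t$ uses $(A+1)n_t$ rollouts, plus a Poisson$(3n_t)$ number of further rollouts. Their lengths are independent geometric variables. Since the batch sizes grow geometrically, the total cost has mean and variance at most $C_3n_K$.

Choose the largest $K$ with $C_3n_K\le T/2$. Then $n_K\asymp T$ and $K=\mathcal O(\log T)$. If the budget $T$ runs out, stop and return the uniform policy. By Chebyshev's inequality this happens with probability $\mathcal O(1/T)$. The expected gap is therefore $\mathcal O(T^{-\varrho}+T^{-1})=\mathcal O(\mathfrak r_f(T))$. ∎
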